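# The Trade-off between Accuracy and Number of Counting Statistics for Observable Operator Models and an Associated Learning Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Observable operator models (OOMs) are learnt by inserting counting statistics into linear equations, and the usual error bounds deteriorate with the conditioning of these equations. We ask how many statistics are needed when nothing is assumed about conditioning. Fix the dimension $m$ and the alphabet size $\ell\ge2$, and let the horizon $T$ be large in terms of both. For every integer $1\le s\le m$ we construct one set of $T^{O(\ell m^2/s)}$ tests that serves all $m$-dimensional OOMs and amplifies counting errors by at most $T^{O(s)}$. The associated algorithm learns the distribution of length-$T$ sequences to $\ell^1$ error $\varepsilon$ from $T^{O(s)}\varepsilon^{-2}$ independent sequences, in time $T^{O(s+\ell m^2/s)}\mathrm{poly}(1/\varepsilon)$. It returns a predictor with valid probabilities, which need not be an $m$-dimensional OOM. For statistical query learners the trade-off is optimal up to an absolute factor in the exponent: at tolerance $T^{-s}$, with $606\le s\le m/420$, reaching a small error depending on $m$ and $\ell$ takes $T^{\Theta(\ell m^2/s)}$ queries. From one sufficiently long stationary sequence of length $N$, the algorithm attains expected prediction error $N^{-\beta}$ in time $N^{O(1+\ell m^2\beta^2)}$, for every $0<\beta\le1/7000$ and without a mixing assumption.

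## 1 Introduction

Observable operator models describe a symbolic process by one matrix per symbol (Jaeger, 2000). They include hidden Markov models (HMMs), and their entries may be negative. Their constructive learning algorithms proceed in three steps:

1. Frequencies of strings are arranged in *counting matrices*.
2. These matrices are compressed by a *characterizer*, which summarizes the future, and an *indicator*, which summarizes the past.
3. A linear equation is solved for the operators.

Zhao et al. (2009) bounded the error of the estimated operators by the counting error times a *robustness indicator* $\kappa$, and designed the second step to minimize $\kappa$. Their goal was a learner that is both fast and statistically efficient. The minimum of $\kappa$, however, depends on the process and on the strings that were counted, and it can be arbitrarily large. They left open how to choose these strings, and whether strings of variable length would help. There are exponentially many long strings, so the real question is which functions of them should be counted.

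Later work has not removed this difficulty. The error controlling algorithm is closely related to spectral learning (Thon and Jaeger, 2015), whose guarantees depend on a smallest singular value, both for HMMs (Hsu et al., 2012) and for general finite-dimensional processes (Fanizza et al., 2023). Conditional queries remove this dependence (Kakade et al., 2023; Liu and Moitra, 2024), but a passive learner cannot make them. For passive learners, the assumption-free methods lie at two extremes. One searches or averages over all models, at a cost whose exponent is the number of parameters (Abe and Warmuth, 1992; Han et al., 2024; see Juba, 2009, for quantum sources). The other fits a Markov chain, which is fast but has error decaying like a power of $1/\log N$ (Sharan et al., 2018; Han et al., 2024). Hardness results based on noisy parity (Mossel and Roch, 2005) let the dimension grow with the sequence length, and so do not describe the cost for fixed dimension.

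In this article we determine the whole trade-off for counting statistics. Let $T$ be large in terms of the dimension $m$ and the alphabet size $\ell$. If expectations of bounded functions of $T$ symbols are available with accuracy $T^{-s}$, where $606\le s\le m/420$, then learning every $m$-dimensional OOM to a small error takes

$$T^{\Theta(\ell m^2/s)}\tag{1}$$

such expectations. Thus the exponent of the data and the exponent of the search are inversely proportional, and their product has the order of the number of parameters. For fixed $s$, the exponent of exhaustive search is optimal. Every larger amount of data buys a proportional reduction, which an explicit algorithm realizes in running time.

Our main result is the construction behind the upper bound (Proposition 2): a single set of tests that can serve as characterizer and indicator for every process. It yields a learning algorithm (Proposition 5) and a guarantee for a single stationary training sequence (Proposition 6). Proposition 7 is the matching lower bound. It is unconditional, but it concerns statistical query learners and not all algorithms. To our knowledge, neither bound in (1) was known.

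The exponent arises as follows. Compare how strongly a state influences the next $T$ symbols with how much of this influence inexpensive tests can see. The ratios in the $m$ principal directions are spread over a logarithmic scale. Among $s$ consecutive intervals of this scale, one contains at most $m/s$ directions. A hidden signal must cross this interval to become visible, and the crossing involves only $\ell(m/s)^2$ parameters, which can be enumerated. The main obstacle is that directions outside the interval feed back into it. We overcome this by discarding the affected directions one at a time, on increasing time scales. A related comparison of two norms, cut at wide gaps, is used by Colbrook and Stepaniants (2026) to bound the growth of matrix products.

Section 2 fixes terminology and proves a growth bound. Section 3 constructs the tests and the algorithm. Section 4 proves the lower bound, and Section 5 concludes.

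## 2 The Basics of OOMs and Counting Statistics

**OOMs.** Let $O$ be an alphabet of $\ell\ge2$ symbols. A process $(X_t)$ has an OOM of dimension $m$ if its initial probabilities are

$$P(\bar a)=\sigma\tau_{\bar a}w_0,\qquad \tau_{\bar a}=\tau_{a_n}\cdots\tau_{a_1}\quad(\bar a=a_1\dots a_n),$$

with $m\times m$ matrices $\tau_a$, a row $\sigma$ and a column $w_0$. A change of basis turns $\sigma$ into the customary row of ones. In a minimal OOM the rows $\sigma\tau_{\bar a}$ span the space, as do the columns $\tau_{\bar a}w_0$, and strings shorter than $m$ suffice for this (Jaeger, 2000).

Throughout, $K$ denotes a positive constant that depends only on $m$ and $\ell$ and may change between occurrences. The horizon $T$ is sufficiently large in terms of $m$ and $\ell$. Constants hidden by $O$, $\Omega$ and $\Theta$ in exponents are absolute. We write $|\cdot|$ for the Euclidean and spectral norms. We use John's theorem in the following form: every norm $p$ on $\mathbb R^m$ satisfies $|Sx|\le p(x)\le\sqrt m\,|Sx|$ for some positive definite $S$.

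**Tests and counting learners.** A *test* of length $n$ is a function $\varphi:O^n\to[-1,1]$. The *empty test* has length $0$ and value $1$. For $f:O^*\to\mathbb R$ put

$$\langle\varphi,f\rangle=\sum_{\bar a\in O^n}\varphi(\bar a)f(\bar a),\qquad M_n(f)=\max_{k\le n}\sum_{\bar a\in O^k}|f(\bar a)|.$$

Thus $M_n(f)$ is the largest value of $\langle\varphi,f\rangle$ over tests of length at most $n$. Tests are concatenated by $(\varphi\psi)(\bar a\bar b)=\varphi(\bar a)\psi(\bar b)$.

A *counting learner with tolerance $\delta$* repeatedly chooses a test $\varphi$ of length at most $T$ and receives a number within $\delta$ of $\langle\varphi,P\rangle$. It may be adaptive and randomized. This is the statistical query model (Kearns, 1998). Answering such queries by counting takes about $\delta^{-2}$ independent sequences.

**Families of matrices.** A *family* of length $L$ is a collection $A=(A_{\bar a})_{\bar a\in O^L}$ of matrices. A single matrix is a family of length $0$. Families of equal length are added termwise, and we define

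$$(AB)_{\bar b\bar a}=A_{\bar a}B_{\bar b},\qquad \|A\|=\sum_{\bar a}|A_{\bar a}|,\qquad A[\varphi]=\sum_{\bar a}\varphi(\bar a)A_{\bar a}.$$

The product is associative and distributive, $\|AB\|\le\|A\|\|B\|$, and $|A[\varphi]|\le\|A\|$. For $\tau=(\tau_a)_{a\in O}$ we have $\tau^n=(\tau_{\bar a})_{\bar a\in O^n}$. We abbreviate $\tau^n[\varphi]$ to $\tau[\varphi]$.

**Stable functions.** We call $f$ *$m$-stable* if $f(\bar a)=\sigma\tau_{\bar a}x$ with matrices of order at most $m$ such that $\sup_n\|\tau^n\|<\infty$. The operators of a minimal OOM have this property, because $\sum_{\bar a\in O^n}P(\bar b\bar a\bar c)\le1$ for all $\bar b,\bar c$. Given $\sigma$ and $\tau$, we write $f_x(\bar a)=\sigma\tau_{\bar a}x$.

**Proposition 1** *There is $K_0=K_0(m)$ such that $M_{2n}(f)\le K_0M_n(f)$ for all $m$-stable $f$ and all $n\ge K_0$.*

**Proof:** For each test $\varphi$ the powers of $\tau[\varphi]$ are bounded, so $|\operatorname{tr}\tau[\varphi]|\le m$. Choosing signs gives $\sum_{\bar a\in O^n}|\operatorname{tr}\tau_{\bar a}|\le m$ for every $n$.

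Let $q=2^m$. By the Nagata–Higman theorem (Higman, 1956), the monomial $A_q\cdots A_1$ in noncommuting variables is a linear combination of multilinear expressions $u\,\mathrm{sym}(v_1,\dots,v_m)\,u'$. Here $u,u'$ are monomials, the $v_i$ are nonempty monomials, and $\mathrm{sym}$ is the sum of the products in all orders. For $m\times m$ matrices, the polarized Cayley–Hamilton identity (Procesi, 1976) writes $\mathrm{sym}(v_1,\dots,v_m)$ as a combination of multilinear terms that each contain a trace. Hence $A_q\cdots A_1$ is a fixed linear combination of terms that consist of one or more traces times a monomial, with every variable used once.

Cut a string of length $k\ge q$ into $q$ blocks of length at least $k/2q$ and substitute their operators. Multiply by $\sigma$ and $x$, take absolute values, and sum over the blocks. Each term factorizes. Each trace contributes at most $m$, and the monomial lacks at least one block. Therefore $M_k(f)\le KM_{\lfloor(1-1/2q)k\rfloor}(f)$ for $k\ge2q$. At most $2q$ applications reduce $2n$ to $n$ or less. $\square$

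## 3 The Universal Test Algorithm

Our aim is a set of tests on which no stable function can hide.

**Proposition 2** *Let $1\le s\le m+1$ be an integer, let $r=\lfloor m/s\rfloor$, and let $T\ge T_0(m,\ell)$. There is a set $\mathcal T$ of at most $KT^{O(\ell sr^2)}$ tests of length at most $T/3$, containing the empty test, such that every $m$-stable $f$ satisfies*

$$M_T(f)\le T^{301s}\max_{\varphi\in\mathcal T}|\langle\varphi,f\rangle|.\tag{2}$$

*The set depends only on $m,\ell,s,T$. It can be listed in time $T^{O(1+\ell sr^2)}$, and each test can be evaluated in time $T^{O(1)}$.*

Note that $sr^2\le m^2/s$. The factor $T^{301s}$ will take over the role of the robustness indicator, and it does not depend on the process. We first analyze how well a small local model can imitate a large one, then construct $\mathcal T$, and finally describe the learner.

### 3.1 Error Analysis of Local Models

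A *frame* $(S,\lambda,\mu)$ consists of a positive definite $m\times m$ matrix and numbers $0<\lambda<\mu\le1$. Let $\bar S$ arise from $S$ by moving each eigenvalue to the nearest point of $[\lambda,\mu]$, and put

$$U=\bar S/\mu,\qquad Z=\lambda\bar S^{-1},\qquad\eta=\lambda/\mu .$$

The eigenvalues of $U$ and $Z$ lie in $[\eta,1]$, and $UZ=\eta I$. For a family $A$ define

$$\|A\|_*=\max\{\|A\|,\|UAU^{-1}\|\},\qquad [A]=\min\{\|E\|+\|F\|:\ A=EU+ZF\}.$$

Intuitively, $\|A\|_*$ is moderate if $A$ does not carry signals quickly across the interval $[\lambda,\mu]$. The norm $[A]$ is moderate if $A$ acts only through the ends of this interval. Since $UAU^{-1}=Z^{-1}AZ$, the definitions give

$$\|A\|_*\le[A]\le\|A\|/\eta,\qquad \max\{[AB],[BA]\}\le\|A\|_*[B],\tag{3}$$

and $\|\cdot\|_*$ is submultiplicative. Comparing entries in an eigenbasis of $S$ shows that a single matrix satisfies

$$\|A\|_*\le m\max\{|A|,|SAS^{-1}|\}.\tag{4}$$

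The next proposition lets us pay for errors by narrowing the interval.

**Proposition 3** *Let $(S,\lambda,\mu)$ and $(S',\rho\lambda,\mu/\rho)$ be frames, and mark the quantities of the second by primes. Suppose that $\Delta^{-1}|S'x|\le|Sx|\le\Delta|S'x|$ for all $x$, and that $\rho\ge\Delta M$ with $\Delta,M\ge1$. Then*

$$|UU'^{-1}|\le2m,\qquad[A]'\le2m^2\big(\|A\|+2[A]/M\big).$$

**Proof:** Let $e_i$ be an orthonormal eigenbasis of $S'$, and let $\omega_i,\zeta_i$ be the eigenvalues of $U',Z'$. For all $x$,

$$|Ux|\le|Sx|/\mu+\eta|x|,\qquad|Zx|\le\lambda|S^{-1}x|+\eta|x|.\tag{5}$$

If $\omega_i<1$, then $|S'e_i|/\mu'\le\omega_i$ and $\rho^2\eta\le\omega_i$, so $|Ue_i|\le2\omega_i/M$. If $\omega_i=1$, then $|Ue_i|\le\omega_i$. This proves the first claim.

By duality $|S^{-1}x|\le\Delta|S'^{-1}x|$, so in the same way $|Ze_j|\le2\zeta_j/M$ when $\zeta_j<1$. Use a decomposition of $A$ when $\omega_i,\zeta_j<1$, and the bound $\|A\|$ otherwise. We obtain

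$$\|e_j^{\mathsf T}Ae_i\|\le(\|A\|+2[A]/M)(\omega_i+\zeta_j).$$

Put this entry into the term $EU'$ if $\omega_i\ge\zeta_j$, and into $Z'F$ otherwise. Summing over the entries proves the second claim. $\square$

We now consider a local model $B$ of a family $A$. Suppose that the tests which read off the entries of $B^k$ move no signal across the interval. Then the same holds for all tests, up to a time determined by the distance of the local model from the ends of the interval.

**Proposition 4** *Fix a frame, and let $D$ be sufficiently large in terms of $m$. Let $A,B$ be families of equal length, let $\Pi$ be an orthogonal projector with $B=\Pi B\Pi$, and put $\gamma=\max\{\eta,|U\Pi|,|\Pi Z|\}$. Let $n\ge1$ and assume:*

(a) *$\|A^k\|\le D$ for $k\le n$;*

(b) *$[A-B]\le D$ and $[I-\Pi]\le D$;*

(c) *for $1\le k\le n$ and all unit vectors $u,v$ there is a test $\varphi$ with $\|A^k[\varphi]\|_*\le D^2$ and $\|u^{\mathsf T}B^kv\|\le u^{\mathsf T}B^k[\varphi]v+\eta\|B^k\|$;*

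(d) *$n=1$ or $\gamma n^4D^{42}\le1$.*

*Then, for $1\le k\le n$,*

$$\|B^k\|_*\le D^5,\qquad\|A^k\|_*\le k^2D^{21},\qquad[A^k-B^k]\le k^3D^{27},$$

*and $\|B^k\|\le\max\{\|B\|,\|A^k\|+1\}$.*

**Proof:** By (b) and (3), $\|\Pi\|_*\le2D$. For any family $H$, substituting $H=EU+ZF$ gives

$$\|\Pi H\Pi\|\le\gamma[H],\qquad\|\Pi H\Pi\|_*\le2D\gamma[H].\tag{6}$$

We first show that

$$\gamma[A^k-B^k]\le D\quad\Longrightarrow\quad\|B^k\|_*\le D^5.\tag{7}$$

By (6), $B^k$ differs from $\Pi A^k\Pi$ by at most $D$ in $\|\cdot\|$ and by at most $2D^2$ in $\|\cdot\|_*$. In particular $\|B^k\|\le2D$. Apply (c) to eigenvectors $e_j,e_i$ of $U$ with eigenvalues $\omega_j,\omega_i$. Since $\eta\,\omega_j/\omega_i\le1$,

$$\frac{\omega_j}{\omega_i}\|e_j^{\mathsf T}B^ke_i\|\le\|B^k[\varphi]\|_*+2D\le4D^4+2D^2+2D .$$

Summing over $i,j$ proves (7). As $\gamma\le1$, the case $k=1$ follows, with $\|A\|_*\le2D^5$.

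Now let $2\le k\le n$ and assume the claims for smaller exponents. Put $x_i=\|A^i\|_*$. Then $\|UA^iZ\|\le\eta x_i$, and (d) gives $\gamma x_ix_j\le1$ for $i,j<k$. Also $\|B^i\Pi\|_*\le D^{10}$ for $0\le i\le k$. Write

$$A-B=EU+ZF,\qquad I-\Pi=E_0U+R,\qquad R=ZF_0,$$

where $E,F,E_0,F_0$ have norm at most $D$. We shall use the identity

$$A^j=B^j+\sum_{i<j}A^{j-1-i}(A-B)B^i.\tag{8}$$

Multiply (8) by $U$ on the left and by $\Pi Z$ on the right. For $j\le k$ this gives

$$\|UA^j\Pi Z\|\le\eta D^{10}+\sum_{i<j}\big(\eta D^{12}+\eta x_{j-1-i}D^{11}\gamma\big).$$

Since $I-R=\Pi+E_0U$, we deduce

$$\|UA^j(I-R)Z\|\le\eta kD^{13}\qquad(j\le k).\tag{9}$$

From $\Pi A^iZ=(\Pi Z)(Z^{-1}A^iZ)$ and $\eta\le\gamma$ we also get

$$\|(I-R)A^iZ\|\le2D\gamma x_i.\tag{10}$$

Next, telescoping $A^kR-RA^k$ gives

$$A^k=A^k(I-R)+RA^k+\sum_{i<k}A^{k-1-i}\big((I-R)AR-RA(I-R)\big)A^i .$$

Multiply by $U$ on the left and by $Z$ on the right, and bound the four kinds of terms.

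- The first is at most $\eta kD^{13}$, by (9).
- The second is at most $\eta D^2$, because $UR=\eta F_0$.
- In the third, write $AR=Z(Z^{-1}AZ)F_0$. By (9), each summand is at most $2\eta kD^{20}$.
- In the fourth, (10) bounds each summand by $\eta x_{k-1-i}\,D^2\cdot2D\gamma x_i\le2\eta D^3$.

Hence $\|UA^kU^{-1}\|=\|UA^kZ\|/\eta\le k^2D^{21}$, and so $x_k\le k^2D^{21}$. Now (8) and (3) give $[A^k-B^k]\le k^3D^{27}$. By (d), $\gamma[A^k-B^k]\le1$. The two remaining claims follow from (7) and (6). $\square$

### 3.2 Constructing The Tests

The tests are produced by short programs. Put $D=T^{1/(r+1)}$, and call a number a *grid number* if it is a multiple of $T^{-301}$ in $[-T,T]$. A *sketch* $(\Pi,B)$ consists of an orthogonal projector of order at most $r$ and a family $B=\Pi B\Pi$ of some length $L\le T$.

A program maintains a stack of sketches and a test, which is initially empty. It has five instructions, whose matrix and vector arguments consist of grid numbers.

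1. **symbol**$(a)$ appends the indicator of the symbol $a$ to the test.
2. **load**$(B)$ pushes $(I,B)$, where $B$ is a family of length $1$ and order at most $r$.
3. **sign**$(n,u,v)$ appends the test $\bar a\mapsto\operatorname{sgn}\big(u^{\mathsf T}(B^n)_{\bar a}v\big)$.
4. **merge**$(n,y)$ pushes $(\Pi',\Pi'B^n\Pi')$, where $\Pi'$ is the orthogonal projector onto $\operatorname{range}\Pi\cap y^\perp$.
5. **pop** removes the top sketch.

Instructions 3 and 4 refer to the top sketch $(\Pi,B)$ and require $\Pi\ne0$ and $1\le n\le T/L$. A load has *price* $T$, and every other instruction has price $D$. The price of a program is the product of the prices of its instructions.

**Proof of Proposition 2:** Let $f\neq0$ be $m$-stable. After factoring out the vectors $x$ with $f_x=0$, the function $x\mapsto M_T(f_x)$ is a norm. The dimension may now be smaller than $m$, which affects none of the estimates. Choose coordinates such that

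$$|x|\le M_T(f_x)\le\sqrt m\,|x|.$$

Each coordinate functional is then a convex combination of functionals $x\mapsto\langle\varphi,f_x\rangle$ with $\varphi$ of length at most $T$. Thus $\sum_{\bar a\in O^n}|e_j^{\mathsf T}\tau_{\bar a}x|\le M_{2T}(f_x)$ for $n\le T$. By Proposition 1 there is a constant $K_1$ with

$$\|\tau^n\|\le K_1\qquad(n\le T).$$

Since $D\ge T^{1/(m+1)}$, we may assume that $D$ exceeds any constant that occurs below.

*Norms defined by programs.* For a stack $\Sigma$ let

$$p_\Sigma(x)=\sup\frac{|\langle\varphi,f_x\rangle|}{\text{price of the program}},$$

where the supremum is over all programs started with the stack $\Sigma$, and $\varphi$ is the test produced. This is finite by stability, and the symbol instructions make it a norm. Choose a positive definite $S_\Sigma$ with $|S_\Sigma x|\le p_\Sigma(x)\le\sqrt m\,|S_\Sigma x|$.

Prefixing one instruction to a program has two consequences. First, a merge changes $p_\Sigma$ by a factor of at most $D$ in either direction, because pop undoes it. Likewise a load changes it by a factor of at most $T$. Second, let $\varphi$ be appended by one instruction that is valid on $\Sigma$. Since $\langle\varphi\psi,f_x\rangle=\langle\psi,f_{\tau[\varphi]x}\rangle$, we have $p_\Sigma(\tau[\varphi]x)\le Dp_\Sigma(x)$. By (4), in every frame with matrix $S_\Sigma$,

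$$\|\tau[\varphi]\|_*\le m^{3/2}D\le D^2.\tag{11}$$

*Choosing a sparse interval.* Let $p$ and $S$ belong to the empty stack. One of the $s$ intervals $(T^{-300i},T^{-300(i-1)})$, $1\le i\le s$, contains at most $r$ eigenvalues of $S$. Call it $(\lambda,\mu)$, and let $\Pi_0$ be the spectral projector of $S$ for this interval.

In the frame $(S,\lambda,\mu)$, whose matrices we denote by $U,Z$, we have $[I-\Pi_0]\le2$ and $\|\Pi_0\|_*\le1$. By (11), $\|\tau\|_*\le\ell m^{3/2}D\le D^2$. Hence (3) gives $[\tau-\Pi_0\tau\Pi_0]\le4D^2$.

Fix an orthonormal basis of $\operatorname{range}\Pi_0$. Through it, we regard all later sketches as acting on $\mathbb R^m$. Round $\Pi_0\tau\Pi_0$ to grid numbers in this basis and call the result $B_0$. The rounding error is at most $KT^{-301}\le\eta$, so $[\tau-B_0]\le5D^2$.

Load $B_0$, obtaining a stack $\Sigma_0$. Define frame $0$ to be $(S_{\Sigma_0},T^5\lambda,T^{-5}\mu)$. Proposition 3, with $\Delta=\sqrt m\,T$ and $M=5D^2$, establishes the case $k=0$ of the following invariant.

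*The invariant.* At stage $k$ we have a stack $\Sigma_k$ whose top sketch $(\Pi_k,B_k)$ has length $L_k\le T$, and $\operatorname{rank}\Pi_k\le r-k$. Frame $k$ has matrix $S_{\Sigma_k}$. Its interval arises from $(\lambda,\mu)$ by moving each end inward by a factor of at most $T^5L_k^8D^{96k}\le T^{109}$. In this frame,

$$[\tau^{L_k}-B_k]\le D,\qquad[I-\Pi_k]\le D,\qquad\|B_k\|\le K_1+1.\tag{12}$$

In particular $T^{-300}\le\eta_k\le T^{-82}$.

For $A=\tau^{L_k}$ and $n\le T/L_k$, assumptions (a) and (b) of Proposition 4 hold. So does (c). Indeed, project $u,v$ onto $\operatorname{range}\Pi_0$, round them to the grid, and take the resulting sign test. It satisfies (11), and rounding loses at most $KT^{-301}\|B_k^j\|\le\eta_k\|B_k^j\|$ for the $j$-th power. If $\Pi_k=0$, take the zero test.

*Discarding one direction.* Let $n=n_k$ be the largest integer that satisfies (d). If $nL_k>T$, stop. Otherwise maximality gives

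$$1/\gamma\le n^4D^{43}\le T^{47}.$$

Thus $\gamma>\eta_k$, so $\gamma$ equals $|U_k\Pi_k|$ or $|\Pi_kZ_k|$. In the first case there are unit vectors $u$ and $y\in\operatorname{range}\Pi_k$ with $u^{\mathsf T}U_k\Pi_k=\gamma y^{\mathsf T}$, and then

$$yy^{\mathsf T}=\gamma^{-1}yu^{\mathsf T}(U_k\Pi_kU_k^{-1})U_k .$$

In the second case $\Pi_kZ_ku=\gamma y$ for such vectors, and $yy^{\mathsf T}=\gamma^{-1}Z_k(Z_k^{-1}\Pi_kZ_k)uy^{\mathsf T}$. In both cases $[yy^{\mathsf T}]\le2D/\gamma$.

Round $y$ to a grid vector $\hat y$ and execute merge$(n,\hat y)$. The new projector $\Pi'$ has rank one less than $\Pi_k$ and is within $KT^{-301}\le\eta_k$ of $\Pi_k-yy^{\mathsf T}$. Therefore $[I-\Pi']\le4D/\gamma$ and $\|\Pi'\|_*\le5D/\gamma$. Moreover,

$$A^n-\Pi'B_k^n\Pi'=(A^n-B_k^n)+(I-\Pi')B_k^n+\Pi'B_k^n(I-\Pi').$$

By Proposition 4 and (3), the norm $[\cdot]$ of this family is at most

$$n^3D^{27}+4D^6/\gamma+20D^7/\gamma^2\le n^8D^{94}.$$

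Proposition 4 also gives $\|\Pi'B_k^n\Pi'\|\le K_1+1$. Define frame $k+1$ by narrowing frame $k$ by $\rho=n^8D^{96}$ and taking the matrix of the new stack. Proposition 3, with $\Delta=D^2$ and $M=n^8D^{94}$, restores (12) with $L_{k+1}=nL_k$. Since the rank decreases, the construction stops at a stage $h\le r$.

*Combining the time scales.* Every $n\le T$ can be written as $\sum_{k\le h}d_kL_k$, with $0\le d_k<n_k$ and $d_h\le T/L_h$. Then $\prod_k\max\{d_k,1\}\le T$. Factor

$$U\tau^nU_h^{-1}=(UU_0^{-1})(U_0\tau^{d_0L_0}U_0^{-1})(U_0U_1^{-1})\cdots(U_h\tau^{d_hL_h}U_h^{-1}).$$

Propositions 3 and 4 give $\|U\tau^nU_h^{-1}\|\le T^2D^{22(r+1)}=T^{24}$.

We have $|\sigma x|\le\sqrt m\min\{|x|,|Sx|\}$. Applying this to the eigenvectors of $S$ and using $\mu\le1$ yields $|\sigma U^{-1}|\le m$. Also $|S_{\Sigma_h}x|\le TD^rp(x)\le T^2p(x)$, and the upper end of frame $h$ is at least $T^{-300(s-1)-109}$. With (5) we obtain

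$$M_T(f_x)\le T^{25}|U_hx|\le T^{300s-164}p(x)+T^{-57}M_T(f_x).$$

Hence $M_T(f_x)\le\frac12T^{300s}p(x)$ for all $x$.

*Only short programs matter.* By the last inequality, some program started on the empty stack has a price $\pi\ge1$ and a test $\varphi$ with

$$|\langle\varphi,f\rangle|\ge\pi\,T^{-300s}M_T(f).$$

If it has $q$ instructions, then $\varphi$ has length at most $qT$ and $\pi\ge D^q$. By Proposition 1, $|\langle\varphi,f\rangle|\le K_0^qM_T(f)\le\sqrt\pi\,M_T(f)$. Therefore $\pi\le T^{600s}$.

A program within this price has at most $600s$ loads, each with $KT^{O(\ell r^2)}$ possible arguments. It has at most $600s(r+1)\le600(2m+1)$ instructions in all, and each instruction other than a load has $KT^{O(r)}$ possible arguments. (For $r=0$ there are no sign or merge instructions.) So there are at most $KT^{O(\ell sr^2)}$ such programs. Their tests are evaluated by exact arithmetic on products of at most $KT$ small rational matrices.

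Finally, carry out the construction with $\lfloor T/(1800(2m+1))\rfloor$ in place of $T$, and let $\mathcal T$ be the resulting set of tests. They have length at most $T/3$. By Proposition 1, returning to the horizon $T$ costs a constant factor, which is absorbed in (2). $\square$

### 3.3 The Universal Test Algorithm

We use $\mathcal T$ for both the past and the future. The counting matrices, indexed by $\varphi,\psi\in\mathcal T$, are

$$V(\varphi,\psi)=\sigma\tau[\varphi]\tau[\psi]w_0,\qquad W_a(\varphi,\psi)=\sigma\tau[\varphi]\tau_a\tau[\psi]w_0 .$$

Each entry is the expectation of a test of length at most $T$.

The matrix $V$ may still have tiny singular values, so we do not invert it. Instead we solve the learning equation approximately along each string, with a penalty on large coefficients. Liu and Moitra (2024) also use spanning subsets and convex programs at prediction time, in the conditional query model. Here the programs are linked by a backward recursion.

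> **Algorithm 1: The universal test algorithm**
>
> **Input:** estimates $\hat V,\hat W_a$ whose entries are accurate to $\delta$.
>
> 1. Stack the estimates into one tall matrix $\hat H$. Run Gaussian elimination with complete pivoting, and among steps $0,\dots,m$ keep the one whose largest residual entry is least. This gives pivot columns $J$ and a factorization $\hat H=\hat H^JG+R$.
> 2. On $\mathbb R^J$ put $\nu_0(\alpha)=\delta|\alpha|_1$. For $t<T$ compute a polyhedral norm $\nu_{t+1}$ that lies between $1$ and $1+1/T$ times
> $$\delta|\alpha|_1+\sum_{a\in O}\min_{\alpha'}\big\{|\hat W_a^J\alpha-\hat V^J\alpha'|_\infty+\nu_t(\alpha')\big\}.\tag{13}$$
> 3. Let $\alpha_\epsilon$ be the column of $G$ that belongs to the empty test. Let $\alpha_{\bar aa}$ be a minimizer for $a$ in (13), chosen by a fixed rule, with $\alpha=\alpha_{\bar a}$ and $t=T-|\bar a|-1$.
> 4. Let $\hat f(\bar a)$ be the entry of $\hat V^J\alpha_{\bar a}$ that belongs to the empty test.
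>
> **Output:** $\hat P(a|\bar a)$ proportional to $\max\{\hat f(\bar aa),0\}$, and uniform if all these numbers vanish. Steps 3 and 4 are run only along the string in question.

**Proposition 5** *Let $s,r,T$ be as in Proposition 2, and let $P$ have an OOM of dimension at most $m$. Then Algorithm 1 satisfies*

$$\sum_{|\bar a|<T}P(\bar a)\,\big|P(\cdot|\bar a)-\hat P(\cdot|\bar a)\big|_1\le T^{605s}\delta.\tag{14}$$

*The same bound holds for the $\ell^1$ distance of $P$ and $\hat P$ on $O^T$. Constructing the predictor and evaluating it on a string take time $T^{O(m+\ell sr^2)}\mathrm{polylog}(1/\delta)$.*

*In particular, $T^{O(s)}\varepsilon^{-2}$ independent sequences of length $T$ give error at most $\varepsilon$ with probability $0.99$, in total time $T^{O(s+\ell m^2/s)}\mathrm{poly}(1/\varepsilon)$.*

**Proof:** We may assume $\delta\le T^{-600}$, since otherwise (14) is trivial. Take a minimal OOM and put $\Lambda=T^{301s}$. Let $\Xi$ have rows $\sigma\tau[\varphi]$ and let $\Phi$ have columns $\tau[\psi]w_0$. Then $V=\Xi\Phi$ and $W_a=\Xi\tau_a\Phi$. Proposition 2 gives, for every column $x$, every row $y$ and all $n\le T$,

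$$M_T(f_x)\le\Lambda|\Xi x|_\infty,\qquad\sum_{\bar a\in O^n}|y\tau_{\bar a}w_0|\le\Lambda|y\Phi|_\infty.\tag{15}$$

*Pivoting.* We claim that the entries of $G$ are at most $K$, and those of $R$ at most $K\delta$ (compare Cortinovis et al., 2020). Complete pivoting produces unit triangular factors with entries at most $1$ in modulus, which bounds $G$. If one of the first $m+1$ pivots vanishes, then $R=0$. Otherwise the pivot submatrix of order $m+1$ has an inverse of norm at most $K$ divided by the least pivot. This submatrix is within $(m+1)\delta$ of a singular matrix, because the exact tall matrix has rank at most $m$. So the least pivot is at most $K\delta$, as claimed.

*A solution of small cost.* For vectors $(\alpha_{\bar a})_{|\bar a|\le T}$ with the prescribed root $\alpha_\epsilon$, define

$$\text{cost}=\delta\sum_{|\bar a|\le T}|\alpha_{\bar a}|_1+\sum_{|\bar a|<T}\sum_{a\in O}|\hat W_a^J\alpha_{\bar a}-\hat V^J\alpha_{\bar aa}|_\infty .$$

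By (15) and minimality, $\Phi$ has full row rank. Choose a square submatrix of $\Phi$ with maximal absolute determinant. By Cramer's rule, each row $y$ of its inverse satisfies $|y\Phi|_\infty\le1$. So (15) provides vectors $b_{\bar a}$ with

$$\Phi b_{\bar a}=\tau_{\bar a}w_0,\qquad\sum_{\bar a\in O^n}|b_{\bar a}|_1\le m\Lambda\quad(n\le T).$$

For $b_\epsilon$ we take the unit vector of the empty test. Since $W_ab_{\bar a}=Vb_{\bar aa}$, the choice $\alpha_{\bar a}=Gb_{\bar a}$ costs at most $K\Lambda T\delta$.

Recursion (13) is the dynamic program for this cost. By induction on $t$, the vectors chosen by the algorithm cost at most $\nu_T(\alpha_\epsilon)$, and this is at most $(1+1/T)^T$ times the minimum. They therefore also cost at most $K\Lambda T\delta$.

*The error.* Put $\xi_{\bar a}=\Phi^J\alpha_{\bar a}$. For a string $\bar c$, telescoping gives

$$P(\bar c)-\sigma\xi_{\bar c}=\sigma\tau_{\bar c}(w_0-\xi_\epsilon)+\sum_{\bar c=\bar aa\bar b}\sigma\tau_{\bar b}(\tau_a\xi_{\bar a}-\xi_{\bar aa}).$$

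We have $|\Xi(w_0-\xi_\epsilon)|_\infty\le K\delta$ and $|\sigma\xi_{\bar c}-\hat f(\bar c)|\le\delta|\alpha_{\bar c}|_1$. Moreover,

$$|\Xi(\tau_a\xi_{\bar a}-\xi_{\bar aa})|_\infty\le|\hat W_a^J\alpha_{\bar a}-\hat V^J\alpha_{\bar aa}|_\infty+\delta|\alpha_{\bar a}|_1+\delta|\alpha_{\bar aa}|_1 .$$

Summing over $\bar c$ with the first inequality of (15) yields

$$M_T(P-\hat f)\le K\Lambda(\delta+\text{cost})\le K\Lambda^2T\delta .$$

Clipping and normalizing give $P(\bar a)|P(\cdot|\bar a)-\hat P(\cdot|\bar a)|_1\le2\sum_a|P(\bar aa)-\hat f(\bar aa)|$, which proves (14). Replacing the conditional probabilities one position at a time gives the bound on $O^T$.

*Running time.* Take the estimates in $[-1,1]$, with $O(\log(1/\delta))$ bits. Expression (13) is a norm between $\delta|\alpha|_1$ and $(\delta+\ell)|\alpha|_1$, and it is evaluated by linear programming. The ellipsoid method (Grötschel et al., 1988) finds a basis in which this norm is within a factor $K$ of $|\cdot|_1$. The basis can be rounded to $K\log(T/\delta)$ bits.

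In this basis, take the points of a grid of mesh $1/(KT)$ that lie in the unit ball. There are at most $(KT)^m$ of them, and their convex hull is the unit ball of an admissible $\nu_{t+1}$. All linear programs therefore have size $T^{O(m+\ell sr^2)}\mathrm{polylog}(1/\delta)$. In Step 3, basic solutions depend linearly on $\alpha$ through matrices of this size, so bit lengths grow only additively along a string.

The last assertion follows from Hoeffding's inequality with $\delta=\varepsilon T^{-605s}$, together with $2m\le s+m^2/s$. $\square$

**A single training sequence.** Zhao et al. (2009) learn from one stationary sequence and observe prediction errors that fall roughly like $N^{-\beta}$. The next result gives such a rate uniformly over all stationary OOMs, and bounds the time needed to attain it.

**Proposition 6** *Let $0<\beta\le1/7000$, and let $N$ be sufficiently large in terms of $m,\ell,\beta$. From $X_1,\dots,X_N$ one can compute in time $N^{O(1+\ell m^2\beta^2)}$ a distribution $\hat p$ on $O$ such that every stationary process with an OOM of dimension at most $m$ satisfies*

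$$\mathbb E\,\big|P(\cdot|X_1\dots X_N)-\hat p\big|_1\le N^{-\beta}.$$

**Proof:** Put $s=\min\{m+1,\lfloor1/(7000\beta)\rfloor\}$, $T=\lfloor N^{1/(1300s)}\rfloor$ and $n=N-2T+1$. Estimate the counting matrices from the windows $X_{t+1}\dots X_{t+T}$, $0\le t<n$, and run Algorithm 1 with $\delta=T/\sqrt N$. Let $\hat p$ be its prediction after the last $T-1$ symbols. The time is $N^{O(1+m/s+\ell r^2)}$, which is within the stated bound.

*Memory.* Extend the process to negative times. For finite past and future strings, the matrix with entries $P(\bar a\bar b)/\sqrt{P(\bar a)P(\bar b)}$ has rank at most $m$ and spectral norm $1$. Its squared Frobenius norm is thus at most $m$. By Jensen's inequality, the mutual information of past and future is at most $\log m$.

As in Sharan et al. (2018), this information is the sum over $k\ge0$ of the decreasing excess log-losses of the predictions that use $k$ past symbols. By Pinsker's inequality, the prediction from $T-1$ symbols is within $\varepsilon_T=\sqrt{2\log m/T}$, in expected $\ell^1$ distance, of the prediction from any longer past.

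*Counting.* Take a minimal OOM, in coordinates with $|x|\le\sup_kM_k(f_x)\le\sqrt m\,|x|$. By martingale convergence, the law of the future given the entire past up to time $t$ is $f_{z_t}$ for a stationary sequence of vectors with $|z_t|\le1$. Put $\bar z=n^{-1}\sum_{0\le t<n}z_t$. Then $\bar P=f_{\bar z}$ is a process with an OOM of dimension at most $m$.

Apply Azuma's inequality to each residue class of $t$ modulo $T$. With probability at least $1-1/N$, all counts are within $\delta$ of the counting matrices of $\bar P$. On this event, (14) holds for $\bar P$ with right side at most $1/T$.

Define the linear functional

$$\chi(x)=\sum_{\bar a\in O^{T-1}}\big|\hat P(\cdot|\bar a)-P(\cdot|\bar a)\big|_1\,\sigma\tau_{\bar a}x .$$

We have $|\chi|\le2\sqrt m$ and $0\le\chi(z_t)\le2$. The expression $\sum_{\bar a,a}|f_x(\bar aa)-f_x(\bar a)P(a|\bar a)|$, with $\bar a\in O^{T-1}$, is convex in $x$ and has expectation at most $\varepsilon_T$ at $x=z_t$. The triangle inequality therefore gives

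$$\mathbb E\chi(\bar z)\le1/T+2/N+\varepsilon_T .$$

*The last position.* Let $t^*=N-T+1$. The counts use only symbols before time $t^*$, so the error we must bound is at most $\mathbb E\chi(z_{t^*})+\varepsilon_T$.

Put $\Gamma_t=I+\sum_{0\le i<t}z_iz_i^{\mathsf T}$ and $q_t=z_t^{\mathsf T}\Gamma_t^{-1}z_t\le1$. Since $\det\Gamma_{t+1}=(1+q_t)\det\Gamma_t$, we have $\sum_{t\le t^*}q_t\le2m\log(N+2)$ (compare Abbasi-Yadkori et al., 2011). By stationarity $\mathbb Eq_t$ is nonincreasing, so $\mathbb Eq_{t^*}\le K\log N/N$. Finally,

$$\chi(z_{t^*})^2\le(\chi\Gamma_{t^*}\chi^{\mathsf T})\,q_{t^*}\le\big(4m+4T+2n\chi(\bar z)\big)\,q_{t^*}.$$

By the Cauchy–Schwarz inequality, $\mathbb E\chi(z_{t^*})\le KT^{-1/4}\sqrt{\log N}$. The total error is at most $T^{-1/5}\le N^{-\beta}$. $\square$

## 4 A Matching Lower Bound

We now show that no choice of counting statistics, adaptive or not, improves the exponent by more than an absolute factor. The hard models are chains of higher-dimensional relatives of the probability clock (Jaeger, 2000). The final counting argument is the standard one for statistical queries (Blum et al., 1994).

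**Proposition 7** *Let $s\ge1$ be an integer, let $m\ge420s$, and let $T\ge T_0(m,\ell)$. There is $\varepsilon_0=\varepsilon_0(m,\ell)>0$ with the following property. Suppose that a counting learner with tolerance $T^{-s}$ outputs, for every OOM of dimension at most $m$ and with probability at least $1/2$, a distribution within $\ell^1$ distance $\varepsilon_0$ of $P$ on $O^T$. Then it makes $T^{\Omega(\ell m^2/s)}$ queries.*

**Proof:** First let $\ell\ge5$. In this case we use only $m\ge60s$. Put $j=10s$ and $d=\lfloor m/12s\rfloor-1\ge4$. The alphabet consists of a marker $\#$ and the letters $1,\dots,\ell-1$.

*The processes.* The process runs through $j$ stages and carries a unit vector $z\in\mathbb R^d$, initially $e_1$. In stage $i$ it emits $\#$ with probability $p=K_2/T$ and moves on, where the constant $K_2$ is chosen below. Otherwise it emits a uniformly random letter $a$ and replaces $z$ by $R_{i,a}z$, with $R_{i,a}$ orthogonal. After the last stage it emits a *label* $1$ or $2$ with probabilities $(1\pm g)/2$, where $g=e_1^{\mathsf T}z$. From then on it emits $\#$ forever.

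This process has an OOM of dimension $(j+1)(d+1)+1\le m$. Each stage, and the label step, has one block that holds a mass and a vector. In block $i$ the letter $a$ acts as $\frac{1-p}{\ell-1}\operatorname{diag}(1,R_{i,a})$, and the marker moves $p$ times the contents to the next block. The label step is linear in the mass and the vector, and it leads to one absorbing coordinate. The row $\sigma$ adds up the masses.

In every stage let $R_1=I$, let $R_2$ be the cyclic shift, and let $R_3=\operatorname{diag}(-1,1,\dots,1)$. Choose each remaining $R_a$ from a $T^{-1/5}$-separated subset of the orthogonal group, which has dimension $d(d-1)/2$. This gives $q\ge T^{(\ell-4)d(d-1)/10}/K$ possible tuples per stage.

A *key* $\theta$ specifies a tuple for every stage. By greedy selection there is a set $\mathcal K$ of keys, any two of which differ in at least $j/2$ stages, with

$$|\mathcal K|\ge q^{j/2}/2^j\ge T^{s(\ell-4)d(d-1)/2}/K .$$

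Let $P_0$ be the same process with a fair label. The density of $P_\theta$ with respect to $P_0$ is $1\pm g_\theta$, with the sign given by the label.

*Different keys are almost orthogonal.* For two different tuples consider the map

$$\Psi(H)=\frac1{\ell-1}\sum_aR_aHR_a'^{\mathsf T}$$

on $d\times d$ matrices with the Frobenius norm. Suppose that $H$ has norm $1$ and $\Psi(H)$ has norm at least $1-\gamma$. The matrices being averaged have norm $1$, so they are pairwise within $K\sqrt\gamma$. Since $R_1=R_1'=I$, each $R_aH-HR_a'$ has norm at most $K\sqrt\gamma$.

Only scalar matrices commute with both $R_2$ and $R_3$, so $H$ is within $K\sqrt\gamma$ of a scalar matrix. It follows that $|R_a-R_a'|\le K\sqrt\gamma$ for all $a$. By the separation, $\Psi$ has operator norm at most $1-T^{-2/5}/K$.

Averaging over the length of a stage replaces $\Psi$ by $p\sum_{n\ge0}(1-p)^n\Psi^n$, whose norm is at most $KpT^{2/5}\le T^{-1/2}$. For equal tuples this norm is at most $1$. The stages are independent, so distinct $\theta,\theta'\in\mathcal K$ satisfy

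$$|\mathbb E\,g_\theta g_{\theta'}|\le T^{-j/4}=T^{-5s/2}.\tag{16}$$

*Different keys give distant distributions.* With probability at least $1/2$ the last stage contains at least $d$ letters. Condition on its length and on everything before its last $d$ letters. Some coordinate of $z$ then has modulus at least $d^{-1/2}$. With probability at least $\ell^{-d}$, the last $d$ letters form a string of ones and twos that shifts this coordinate to the first position. Hence

$$\mathbb Eg_\theta^2\ge c_0:=\ell^{-d}/2d,$$

and (16) gives $\mathbb E(g_\theta-g_{\theta'})^2\ge c_0$.

By Markov's inequality we can choose $K_2$ such that the label appears after time $T/3$ with probability at most $c_0/8$. Since $|g_\theta-g_{\theta'}|\le2$, the laws of the first $\lfloor T/3\rfloor$ symbols have $\ell^1$ distance at least $\frac12(c_0-4c_0/8)=c_0/4$. Put $\varepsilon_0=c_0/9$. Then one output is accurate for at most one key.

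*Counting queries.* Let $\delta=T^{-s}$. Suppose that a test has $|\langle\varphi,P_\theta-P_0\rangle|>\delta$ for $k$ keys. Add their centered densities with suitable signs. The Cauchy–Schwarz inequality and (16) give $k^2\delta^2\le k+k^2\delta^2/2$, so $k\le2/\delta^2$.

Fix the random choices of a learner that makes $n$ queries, and answer each query according to $P_0$. These answers are admissible for all but $2n/\delta^2$ keys, and the output is accurate for at most one of the remaining keys. Averaging over the random choices yields $2n/\delta^2+1\ge|\mathcal K|/2$. Since $(\ell-4)d(d-1)/2\ge6$ and $d\ge m/24s$, we obtain

$$n\ge T^{\Omega(s\ell d^2)}=T^{\Omega(\ell m^2/s)}.$$

*Small alphabets.* For $\ell\le4$, use the construction with five symbols and dimension bound $\lfloor m/7\rfloor\ge60s$, and encode each symbol by three binary digits. The encoded process has an OOM with one copy of the state space for each of the seven proper prefixes of a code word. Its tests are bounded functions of the original sequence, and its first $T$ symbols determine the first $\lfloor T/3\rfloor$ original symbols. The argument therefore applies unchanged. $\square$

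To obtain (1), let $606\le s\le m/420$ and apply Proposition 5 with $\lfloor s/606\rfloor$ in place of $s$. At tolerance $T^{-s}$, Algorithm 1 reaches error $1/T$ with $T^{O(\ell m^2/s)}$ nonadaptive queries and running time of the same order. By Proposition 7, even error $\varepsilon_0$ requires $T^{\Omega(\ell m^2/s)}$ adaptive queries.

## 5 Conclusions and Future Work

For fixed dimension and alphabet and for long horizons, we have shown that

- one process-independent set of $T^{O(\ell m^2/s)}$ tests can serve as characterizer and indicator for all OOMs, with error amplification $T^{O(s)}$;
- these tests give a learner with valid probabilities that needs only an upper bound on the dimension;
- among counting learners, and for $606\le s\le m/420$, this exchange of accuracy against number of statistics is optimal up to an absolute factor in the exponent.

Several questions remain open here.

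- The lower bound is for statistical queries. It does not cover algorithms that examine several training sequences jointly.
- The hard processes are nonstationary and use negative entries. We claim no lower bound for HMMs, and we have not shown that the exponent in Proposition 6 is optimal.
- The output is a predictor. We do not know whether the same trade-off can be attained by a learner that must return a valid OOM of dimension $m$.
- The constants are far too large for practical use. It would be valuable to find a procedure that discovers the sparse interval of Section 3.2 from data whenever this is possible.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. In *Advances in Neural Information Processing Systems*, volume 24.

Abe, N. and Warmuth, M. K. (1992). On the computational complexity of approximating distributions by probabilistic automata. *Machine Learning*, 9:205–260.

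Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *Proceedings of STOC*.

Colbrook, M. J. and Stepaniants, G. (2026). Numerical linear algebra, explained: twenty problem resolutions. arXiv:2611.40370.

Cortinovis, A., Kressner, D., and Massei, S. (2020). On maximum volume submatrices and cross approximation for symmetric semidefinite and diagonally dominant matrices. *Linear Algebra and its Applications*, 593:251–268.

Fanizza, M., Galke, N., Lumbreras, J., Rouzé, C., and Winter, A. (2023). Learning finitely correlated states: stability of the spectral reconstruction. arXiv:2312.07516.

Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric algorithms and combinatorial optimization.* Springer.

Han, Y., Jiang, T., and Wu, Y. (2024). Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454.

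Higman, G. (1956). On a conjecture of Nagata. *Proceedings of the Cambridge Philosophical Society*, 52:1–4.

Hsu, D., Kakade, S. M., and Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 78(5):1460–1480.

Jaeger, H. (2000). Observable operator models for discrete stochastic time series. *Neural Computation*, 12(6):1371–1398.

Juba, B. (2009). On learning finite-state quantum sources. arXiv:0910.3713.

Kakade, S. M., Krishnamurthy, A., Mahajan, G., and Zhang, C. (2023). Learning hidden Markov models using conditional samples. arXiv:2302.14753.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6):983–1006.

Liu, A. and Moitra, A. (2024). Model stealing for any low-rank language model. arXiv:2411.07536.

Mossel, E. and Roch, S. (2005). Learning nonsingular phylogenies and hidden Markov models. In *Proceedings of STOC*.

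Procesi, C. (1976). The invariant theory of $n\times n$ matrices. *Advances in Mathematics*, 19:306–381.

Sharan, V., Kakade, S., Liang, P., and Valiant, G. (2018). Prediction with a short memory. In *Proceedings of STOC*.

Thon, M. and Jaeger, H. (2015). Links between multiplicity automata, observable operator models and predictive state representations: a unified learning framework. *Journal of Machine Learning Research*, 16:103–147.

Zhao, M.-J., Jaeger, H., and Thon, M. (2009). A bound on modeling error in observable operator models and an associated learning algorithm. *Neural Computation*, 21(9):2687–2712.
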